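\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}_T^d}

\begin{document}

\title{A Short Proof of the Dynamic Regret Bounds for\\ Online Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two dynamic regret theorems of Hou, Li and Shi for the online proximal gradient algorithm with time-varying nonsmooth regularizers, keeping their assumptions and step sizes. The proof is a chain of three inequalities on the function that the algorithm minimizes, summed once over time. For convex losses it gives $\mathcal{O}(\sqrt{T^{1-\beta}D_\beta(T)+T})$, where $T$ is the horizon and $D_\beta(T)$ is the extended path variation. For strongly convex losses, one identity shows that the first round pays for all movement of the comparators. This gives their bound $\mathcal{O}((1+T^{-\beta}D_\beta(T))\log T)$, and even removes its first factor. As in the original proof, the constant in this second bound depends on a tuning parameter. An example shows that it must.
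\end{abstract}

\section{Introduction}\label{s1}
In composite optimization the objective is a loss plus a regularizer. Proximal methods linearize the loss and leave the regularizer intact, and they remain effective online, where a new objective arrives in each round \cite{DSST}. Against a fixed comparator, online gradient descent has \textit{static regret} $\mathcal{O}(\sqrt T)$ for convex losses \cite{Z} and $\mathcal{O}(\log T)$ for strongly convex losses \cite{HAK}. The \textit{dynamic regret} of \cite{Z} allows moving comparators $u_1,\dots,u_T$. Two measures of their movement are relevant here.

\subsubsection{The path variation}
This is $D_0(T):=\sum_{t=2}^T\|u_t-u_{t-1}\|$. For convex losses the optimal regret has order $\sqrt{T(1+D_0(T))}$ \cite{ZLZ}. For strongly convex losses, Yuan and Lamperski \cite{YL} obtained $\mathcal{O}(\log T+\sqrt{TD_0(T)})$ by gradient descent, and Baby and Wang \cite{BW} identified the optimal order $T^{1/3}D_0(T)^{2/3}$, up to logarithmic terms.

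\subsubsection{The extended path variation}
For $0\le\beta<1$, Zhao, Qiu and Liu \cite{ZQL} gave later moves more weight. With the indexing of \cite{HLS}, their measure is
\begin{equation}\label{var}
D_\beta(T):=\sum_{t=2}^T t^\beta\|u_t-u_{t-1}\|.
\end{equation}
They analyzed the online proximal gradient (OPG) algorithm for convex losses and a fixed regularizer. Hou, Li and Shi \cite{HLS} let the regularizer vary and proved two theorems, one for convex and one for strongly convex losses. Those two theorems are the subject of this paper.

\begin{table}[ht]
\centering
\caption{Proofs of dynamic regret bounds for losses $f_t+r_t$}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Reference}&\textbf{Regularizer}&\textbf{Loss $f_t$}&\textbf{Ingredients}\\
\midrule
\cite{H,O}&none&convex&constant step size, one-step bound, one summation\\
\cite{YL}&none&strongly convex&nonexpansive projection, one summation\\
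\cite{ZQL}&fixed&convex&one-step lemma, summation lemma\\
\cite{HLS}&time-varying&both&optimality condition, Bregman identity, two summations\\
&&&(one quoted from \cite{ZQL}), splitting of the curvature\\
This paper&time-varying&both&one chain of function values, one summation\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest arguments. The textbook results \cite[Theorem 10.1]{H} and \cite[Theorem 14.2]{O} treat neither regularizers nor decreasing step sizes. Time-varying regularizers appear in \cite{SKE}, for optimistic algorithms and smooth $f_t$. The recent simple reduction of Wang et al.\ \cite{W} takes a switching regret theorem as a black box and runs a different algorithm. The only earlier proof of both theorems known to us is the one in \cite{HLS}.

The tools used below are classical. Quadratic growth of a proximal objective around its minimizer is the Euclidean three-point inequality, see Chen and Teboulle \cite{CT}. Comparing that objective with the true loss is the model-based viewpoint of Davis and Drusvyatskiy \cite{DD} and Asi and Duchi \cite{AD}. The summation follows \cite{Z,HAK,YL}, and one sum covers all degrees of curvature in the static analysis of \cite{BHR}. The resulting inequality, Lemma~\ref{l1}, is itself not new: it occurs midway through \cite[Appendix C]{HLS} and, for $r_t=0$, in \cite{YL}. The simplification lies in how it is reached and how the theorems are drawn from it.

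Specifically, this paper contributes:
(a) a derivation of that inequality from one chain, with no first-order optimality condition, no subgradient at the new iterate and no Bregman divergence;
(b) a deduction of both theorems from it, which removes the summation lemma quoted in \cite{HLS} and replaces the curvature-splitting argument there by one identity;
(c) a sharper statement of the strongly convex bound, with an example showing that its dependence on the tuning parameter is unavoidable.

Section~\ref{s2} fixes the setting and Section~\ref{s3} states the results. Section~\ref{s4} contains the example, Section~\ref{s5} concludes, and the appendices hold the proofs.

\textit{Notations:} The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the subdifferential is $\partial$, and $[T]:=\{1,\dots,T\}$. Logarithms are natural.

\section{Problem Formulation}\label{s2}
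Fix a horizon $T\ge2$ and a set $\X\subset\mathbb{R}^n$. In round $t$ the learner plays $x_t\in\X$ and is then shown the loss
\[
F_t=f_t+r_t,\qquad f_t,r_t:\X\to\mathbb{R}.
\]
Neither part has to be differentiable. Given any comparators $u_1,\dots,u_T\in\X$, the dynamic regret is
\[
\Reg:=\sum_{t=1}^T\bigl(F_t(x_t)-F_t(u_t)\bigr).
\]
Put $u_{T+1}:=u_T$, and write the tracking error and the comparator's move as
\[
d_t:=\|u_t-x_t\|,\qquad p_t:=\|u_{t+1}-u_t\|.
\]

\section{Main Results}\label{s3}
OPG starts at any $x_1\in\X$. In round $t$ it takes a subgradient $g_t\in\partial f_t(x_t)$ and a step size $\eta_t>0$, and moves to
\begin{equation}\label{opg}
x_{t+1}=\arg\min_{x\in\X}\Bigl\{\langle g_t,x\rangle+r_t(x)+\frac{1}{2\eta_t}\|x-x_t\|^2\Bigr\}.
\end{equation}
We write $\lambda_t:=1/\eta_t$ for $t\in[T]$, and $\lambda_0:=0$. The assumptions are numbered as in \cite{HLS}.

\begin{assumption}\label{a1}
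Every $f_t$ and every $r_t$ is closed and convex.
\end{assumption}

\begin{assumption}\label{a2}
Every $f_t$ is $\mu$-strongly convex, where $\mu>0$. In particular,
\begin{equation}\label{sc}
f_t(x)\ge f_t(x_t)+\langle g_t,x-x_t\rangle+\frac{\mu}{2}\|x-x_t\|^2\qquad(x\in\X).
\end{equation}
\end{assumption}
When Assumption~\ref{a2} is not made we set $\mu=0$, and \eqref{sc} still holds.

\begin{assumption}\label{a3}
$\X$ is a compact convex set of diameter at most $R$, where $R>0$.
\end{assumption}

\begin{assumption}\label{a4}
There is $M>0$ such that, for every $t$, some $h_t\in\partial r_t(x_t)$ satisfies $\|g_t+h_t\|\le M$.
\end{assumption}
In \cite{HLS} the bound $M$ is imposed on subgradients of $F_t$ throughout $\X$ and is applied to $g_t+h_t$. Assumption~\ref{a4} keeps only that instance. Assumptions~\ref{a1} and \ref{a3} guarantee a unique minimizer in \eqref{opg}.

\subsection{Dynamic Regret Bound for Convex $f_t$}
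The first result is \cite[Theorem 1]{HLS}, with an explicit constant.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}, \ref{a3} and \ref{a4}, take $0\le\beta\le\gamma<1$ and run OPG with $\eta_t=\sigma t^{-\gamma}$, where
\begin{equation}\label{sigma}
\sigma=\frac1M\sqrt{2(1-\gamma)RT^{2\gamma-\beta-1}D_\beta(T)+R^2T^{2\gamma-1}}.
\end{equation}
Then
\begin{equation}\label{b1}
\Reg\le\frac{M}{1-\gamma}\sqrt{2(1-\gamma)RT^{1-\beta}D_\beta(T)+R^2T}
=\mathcal{O}\Bigl(\sqrt{T^{1-\beta}D_\beta(T)+T}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{apA}.
\end{proof}

\textit{Remark 1:}
The value \eqref{sigma} is the one printed in \cite{HLS}. In \cite{ZQL} the factor $1-\gamma$ multiplies both terms under the root. Appendix~\ref{apA} applies to that choice as well, and then gives $M\sqrt{(2RT^{1-\beta}D_\beta(T)+R^2T)/(1-\gamma)}$, the expression displayed in \cite[Appendix A]{HLS}.

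\subsection{Dynamic Regret Bound for Strongly Convex $f_t$}
Both theorems come from the next inequality, whose proof uses only the assumptions.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1}, \ref{a3} and \ref{a4}, suppose that \eqref{sc} holds for all $t$ with some $\mu\ge0$. Then, for any positive step sizes,
\begin{equation}\label{master}
2\,\Reg\le M^2\sum_{t=1}^T\eta_t+\sum_{t=1}^T(\lambda_t-\lambda_{t-1}-\mu)\,d_t^2+2R\sum_{t=1}^T\lambda_tp_t .
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{apB}.
\end{proof}

The second result has the hypotheses of \cite[Theorem 2]{HLS}. As in that paper, $\gamma$ now denotes a coefficient instead of an exponent.

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a4}, take $0\le\beta<1$ and run OPG with $\eta_t=\gamma/t$, where
\begin{equation}\label{gamma}
\gamma=\frac{2RT^{-\beta}D_\beta(T)+R^2}{\delta R^2+(\mu-\delta)\|u_1-x_1\|^2/T}
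\end{equation}
and $\delta\in(0,\mu)$ satisfies $\gamma\delta<1$. Then
\begin{equation}\label{b2}
\Reg\le\frac{\gamma M^2}{2}(1+\log T)\le\frac{M^2}{2\delta}(1+\log T).
\end{equation}
In particular, $\Reg=\mathcal{O}\bigl((1+T^{-\beta}D_\beta(T))\log T\bigr)$, with a constant depending only on $M$ and $\delta$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{apC}.
\end{proof}

\textit{Remark 2:}
The $\mathcal{O}$-statement in \cite{HLS} abbreviates the final inequality of its proof,
\[
\Reg\le\frac{M^2}{2\delta}(1+\log T)\Bigl(1+\frac{2T^{-\beta}D_\beta(T)}{R}\Bigr),
\]
which \eqref{b2} implies. That the last factor can be dropped is implicit in that proof, but is not stated there.

\textit{Remark 3:}
In \cite{HLS} the middle sum of \eqref{master} is handled by splitting $\mu$ as $\delta+(\mu-\delta)$ to create positive coefficients, bounding every $d_t$ by $R$, telescoping again, and cancelling the resulting terms of order $T$. Appendix~\ref{apC} shows that the coefficients are negative to begin with, and that the term $t=1$ alone outweighs the whole last sum.

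\textit{Remark 4:}
By \eqref{gamma}, the condition $\gamma\delta<1$ is equivalent to
\[
2RT^{1-\beta}D_\beta(T)<(\mu/\delta-1)\|u_1-x_1\|^2 .
\]
So $\delta$ can stay fixed as $T$ grows only if $D_\beta(T)=\mathcal{O}(T^{\beta-1})$. Theorem~\ref{t2} must therefore not be read with a constant independent of $\delta$. Section~\ref{s4} shows that this reading is false.

\section{Numerical Example}\label{s4}
The following instance can be computed exactly. It plays no part in the proofs.

\textbf{Objective functions:}
Let $\X=[-1,1]$, $x_1=1$, $r_t=0$ and $f_t(x)=\frac12(x-u_t)^2$, where $u_t=0$ for $t<T$ and $u_T=1$. The comparators are thus the minimizers of the losses. With $g_t=x_t-u_t$, all four assumptions hold for $\mu=1$ and $R=M=2$. For every $\beta$ one has $D_\beta(T)=T^\beta$.

\textbf{Performance of OPG:}
Formula \eqref{gamma} gives $\gamma=8T/(4\delta T+1-\delta)$, so $\gamma\delta<1$ means $\delta<1/(4T+1)$. For every such $\delta$ the denominator is less than $2$. Hence $\gamma>4T$ and $\eta_t>4$ for all $t\in[T]$. For $t<T$, the point $x_{t+1}$ is the projection of $(1-\eta_t)x_t$ onto $[-1,1]$, so the iterates alternate between $1$ and $-1$. Therefore
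\[
\Reg\ge\frac{T-1}{2},\qquad\text{whereas}\qquad\bigl(1+T^{-\beta}D_\beta(T)\bigr)\log T=2\log T .
\]
No admissible choice of $\delta$ keeps the ratio of these quantities bounded. For $\delta=1/(5T)$ the regret is at least $1/(20\delta)$, so \eqref{b2} is tight here up to a factor $\mathcal{O}(\log T)$. This agrees with \cite{BW}, where every algorithm is shown to have worst-case regret $\Omega(T^{1/3})$ for squared losses and general comparators of bounded path variation.

\section{Conclusion}\label{s5}
Both dynamic regret theorems of \cite{HLS} follow from bounding the proximal objective above at the comparator and below at its minimizer, and summing once. The two cases differ in the sign of the middle sum in \eqref{master}. For convex losses it is nonnegative and is controlled by the diameter. For strongly convex losses it is negative and absorbs the path variation. The constant in the second theorem is of order $1/\delta$, and the example shows that this dependence cannot be removed.

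\appendices
\section{Proof of Theorem~\ref{t1}}\label{apA}
For $a\ge\beta$ and $t\in[T]$ one has $t^a\le T^{a-\beta}(t+1)^\beta$. Since $p_T=0$, definition \eqref{var} gives
\begin{equation}\label{path}
\sum_{t=1}^Tt^ap_t\le T^{a-\beta}D_\beta(T).
\end{equation}
Apply Lemma~\ref{l1} with $\mu=0$. Since $\lambda_t$ is nondecreasing and $d_t\le R$, the middle sum is at most $R^2\lambda_T$. Using $\sum_{t=1}^Tt^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$ and \eqref{path} with $a=\gamma$,
\[
2\,\Reg\le\frac{M^2\sigma T^{1-\gamma}}{1-\gamma}+\frac{T^\gamma}{\sigma}\bigl(R^2+2RT^{-\beta}D_\beta(T)\bigr).
\]
By \eqref{sigma}, $M^2\sigma^2\ge(1-\gamma)T^{2\gamma-1}(R^2+2RT^{-\beta}D_\beta(T))$, which says that the second term is at most the first. Hence $\Reg\le M^2\sigma T^{1-\gamma}/(1-\gamma)$, and this is \eqref{b1}. \qed

\section{Proof of Lemma~\ref{l1}}\label{apB}
Fix $t\in[T]$. By \eqref{opg}, $x_{t+1}$ minimizes over $\X$ the $\lambda_t$-strongly convex function
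\[
\Phi(x):=f_t(x_t)+\langle g_t,x-x_t\rangle+r_t(x)+\frac{\lambda_t}{2}\|x-x_t\|^2 .
\]
We claim that
\begin{align}
F_t(u_t)+\frac{\lambda_t-\mu}{2}\,d_t^2
&\ \ge\ \Phi(u_t)\notag\\
&\ \ge\ \Phi(x_{t+1})+\frac{\lambda_t}{2}\|u_t-x_{t+1}\|^2\notag\\
&\ \ge\ F_t(x_t)-\frac{\eta_tM^2}{2}+\frac{\lambda_t}{2}\bigl(d_{t+1}^2-2Rp_t\bigr).\label{chain}
\end{align}

The first inequality is \eqref{sc} at $x=u_t$.

The second is quadratic growth around a minimizer. Indeed, for $0<s<1$, minimality and strong convexity give
\[
0\le\frac{\Phi(su_t+(1-s)x_{t+1})-\Phi(x_{t+1})}{s}\le\Phi(u_t)-\Phi(x_{t+1})-\frac{\lambda_t}{2}(1-s)\|u_t-x_{t+1}\|^2,
\]
and we let $s\to0$.

The third holds term by term. With $\rho=\|x_{t+1}-x_t\|$, the subgradient inequality for $h_t$ and the bound $\|g_t+h_t\|\le M$ give
\[
\Phi(x_{t+1})\ge F_t(x_t)-M\rho+\frac{\rho^2}{2\eta_t}\ge F_t(x_t)-\frac{\eta_tM^2}{2}.
\]
The triangle inequality and $d_{t+1}\le R$ give $\|u_t-x_{t+1}\|^2\ge(d_{t+1}-p_t)^2\ge d_{t+1}^2-2Rp_t$.

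Now sum \eqref{chain} over $t\in[T]$. Since $\lambda_0=0$, we have $\sum_{t=1}^T\lambda_td_{t+1}^2\ge\sum_{t=1}^T\lambda_{t-1}d_t^2$, and \eqref{master} follows. \qed

\section{Proof of Theorem~\ref{t2}}\label{apC}
Here $\lambda_t=t/\gamma$. Lemma~\ref{l1}, the bound $\sum_{t=1}^T1/t\le1+\log T$ and \eqref{path} with $a=1$ give
\begin{equation}\label{last}
2\,\Reg\le\gamma M^2(1+\log T)+\frac1\gamma\Bigl[2RT^{1-\beta}D_\beta(T)-(\gamma\mu-1)\sum_{t=1}^Td_t^2\Bigr].
\end{equation}
Clearing the denominator in \eqref{gamma} and multiplying by $T$ yields the identity
\[
(\gamma\mu-1)\,d_1^2=2RT^{1-\beta}D_\beta(T)+(1-\gamma\delta)(R^2T-d_1^2).
\]
The last product is positive, because $\gamma\delta<1$, $d_1\le R$ and $T\ge2$. Hence $\gamma\mu>1$, and the term $t=1$ already makes the bracket in \eqref{last} negative. Dropping the bracket and using $\gamma<1/\delta$ proves \eqref{b2}. \qed

\end{document}
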